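# Mesh-Independent Damping of Newton-Krylov-Schwarz Methods for Monotone Elliptic Problems with Nonoscillating Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether damping alone makes the Newton-Krylov-Schwarz method converge at a mesh-independent rate for strongly elliptic quasilinear problems that have neither an energy nor a uniformly Lipschitz Jacobian. The answer is yes if the derivative of the flux is bounded and satisfies a nonoscillation condition. This condition holds when the flux is semialgebraic, or more generally definable, with arbitrary measurable coefficients. With sufficiently accurate inner solves, every sufficiently small damping parameter then gives linear convergence from any initial guess. So does a truncated line search that requires no knowledge of the problem constants. The bounds are very large, but they depend neither on the mesh size nor on the number of subdomains. Two examples show that neither the nonoscillation condition nor the truncation can be omitted.

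*Mathematics Subject Classification.* 65H10, 65N30, 65N55.

*Key words and phrases.* Monotone elliptic problems, damped Newton method, line search, Schwarz preconditioner, mesh independence.

## 1. Introduction

Newton's method with a Schwarz preconditioned inner iteration is a standard solver for nonlinear finite element equations. Cai and Dryja [5] analyzed it for strongly monotone quasilinear problems, which need not come from a minimization principle. They obtained local, mesh-independent convergence by assuming that the Jacobian is Lipschitz continuous in the energy norm, uniformly in $h$. They remark that a damping parameter can be added, and leave it out of the analysis. The Lipschitz hypothesis fails for very simple equations that are nonlinear in the gradient, as we recall in Section 5. In this paper, we ask whether damping can take its place.

Two kinds of mesh-independent theory are available. The first requires a Lipschitz derivative; see [1, 2]. Bringmann, Brunner and Praetorius [4] recently used it to treat adaptively damped Newton methods beyond energy minimization, with applications to semilinear equations. The second requires an energy, which serves as a Lyapunov function; see Heid and Wihler [13, Theorem 2.6] and [8, 12]. When both are absent, the Poisson preconditioned Richardson iteration of [5] still converges uniformly, but we know of no such result for Newton's method. The difficulty is that the linearization error of a single step need not be small relative to the step, however small the damping parameter.

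We show that these errors are small on average over many steps, provided that the derivative of the flux does not oscillate too much along lines. This gives global convergence for small damping (Theorem 1) and for a truncated line search (Theorem 2). Theorem 3 verifies the condition for definable fluxes. Without the condition, every rational damping parameter can produce cycles arbitrarily close to the solution as $h\to0$ (Theorem 4). Without the truncation, the line search can need $ch^{-1/4}$ steps to halve the error (Theorem 5).

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain and $V_h\subset H^1_0(\Omega)$ the space of continuous piecewise linear functions on a shape regular mesh. Put $m=d+1$ and $Dv=(v,\nabla v)$. Given $f\in L^2(\Omega)$ and a flux $a=(a_0,\dots,a_d):\Omega\times\mathbb R^m\to\mathbb R^m$, we solve $G(u^*)=0$, where
$$\langle G(u),v\rangle=\int_\Omega \big(a(x,Du)\cdot Dv-fv\big)\,dx,\qquad u,v\in V_h .$$
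With $a'=\partial a/\partial p$, the Jacobian is given by $\langle L(u)s,v\rangle=\int_\Omega a'(x,Du)Ds\cdot Dv\,dx$. We assume that, for some constants $0<\mu\le\Lambda$,

**(A1)** $a(x,p)$ is measurable in $x$ and $C^1$ in $p$, and $a(\cdot,0)\in L^2$;

**(A2)** $|a'(x,p)|\le\Lambda$ in the operator norm;

**(A3)** $a'(x,p)\xi\cdot\xi\ge\mu(\xi_1^2+\dots+\xi_d^2)$ for all $\xi=(\xi_0,\dots,\xi_d)$.

These are weakened forms of the assumptions of [5]. The matrix $a'$ need not be symmetric. To state the new assumption, let
$$\operatorname{osc}(x;q,r;v)=\max\{|a'(x,p)v-a'(x,\tilde p)v| : |p-q|\le r,\ |\tilde p-q|\le r\}.$$

**(A4)** There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that for all $x\in\Omega$, $q,v\in\mathbb R^m$ and $0<\rho\le1$,
$$\int_0^1\operatorname{osc}(x;q+tv,\rho|v|;v)\,dt\le2\Lambda|v|\,\omega(\rho).$$

Here $\omega$ is a scale invariant variant of the averaged modulus of continuity of [15]. The condition concerns only the flux, and it imposes no bound on second derivatives.

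Let $A$ be the stiffness matrix of the Laplacian, and let $M^{-1}=\sum_{i=0}^NR_i^TA_i^{-1}R_i$ be its two-level additive Schwarz preconditioner, with overlap proportional to the subdomain diameter $H$. We write $\|v\|=\|v\|_M$ and $\|r\|_*=\|r\|_{M^{-1}}$. By the Dryja-Widlund theory [16, Chapter 3] and Friedrichs' inequality,
$$c_0\|v\|\le\|v\|_A\le\|Dv\|_{L^2}\le c_1\|v\|,\tag{1}$$
with $c_0$ and $c_1$ independent of $h$, $H$ and $N$. The convergence theory uses no other property of $V_h$ or $M$. Set $\alpha=\mu c_0^2$ and $K=\Lambda c_1^2/\alpha\ge1$. The next lemma follows at once from (A1)–(A3) and (1).

**Lemma 1.** *For all $u,v\in V_h$,*
$$\langle L(u)v,v\rangle\ge\alpha\|v\|^2,\qquad \|L(u)v\|_*\le K\alpha\|v\|,$$
$$\alpha\|u-v\|\le\|G(u)-G(v)\|_*\le K\alpha\|u-v\|.$$
*Moreover, $G$ is strongly monotone and has exactly one zero $u^*$.*

## 2. A Damped Newton-Krylov-Schwarz Method

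In this section, we study the usual damped inexact Newton iteration; cf. [2, 10].

**Algorithm 1 (Damped NKS).** Given $u_0\in V_h$, for $k=0,1,\dots$ choose $\eta_k\in[0,1)$ and $\tau_k\in(0,1]$, compute $s_k$ with
$$\|L(u_k)s_k+G(u_k)\|_*\le\eta_k\|G(u_k)\|_*,\tag{2}$$
and set $u_{k+1}=u_k+\tau_ks_k$.

Any inner solver may be used. For example, by Lemma 1 and [9], $l$ steps of GMRES, preconditioned by $M$ and run in the $M$ inner product, give (2) with $\eta_k=(1-K^{-2})^{l/2}$. We call $\tau_k$ the *length* of step $k$. Lemma 1 and (2) imply
$$\|s_k\|\le\frac2\alpha\|G(u_k)\|_*,\qquad \|G(u_{k+1})-G(u_k)\|_*\le2K\tau_k\|G(u_k)\|_* .\tag{3}$$

We need two lemmas. The first is an approximate chain rule. Its proof begins with the standard device of quantitative differentiation [6], which finds a scale at which a Lipschitz path is nearly straight. We suppress $x$ from the notation, and write $|||\cdot|||$ for the $L^2$ norm on $[0,T]\times\Omega$ with the measure $dt\,dx/T$.

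**Lemma 2.** *Assume (A1), (A2) and (A4). For an integer $J\ge2$, put*
$$\varepsilon_J=\omega(J^{-1/4})^{1/2}+5J^{-1/4}.$$
*Let $p:[0,T]\to L^2(\Omega)^m$ be continuous and piecewise linear, with $\|\dot p\|_{L^2}\le S$. Let $t\mapsto\hat t\in[0,T]$ be a step function with $0\le t-\hat t\le TJ^{-J}$. For $I=[t_0,t_1]$, write $v_I=(p(t_1)-p(t_0))/|I|$. Then there is a partition of $[0,T]$ into intervals $I$ for which*
$$\zeta(t)=a'(p(\hat t))\,v_I-\frac{a(p(t_1))-a(p(t_0))}{|I|},\qquad t\in I,$$
*satisfies $|||\zeta|||\le2\Lambda S\varepsilon_J$.*

*Proof.* Let $E_l$ denote averaging in $t$ over each of $J^l$ equal subintervals of $[0,T]$. The functions $(E_{l+1}-E_l)\dot p$, $0\le l<J$, are orthogonal, and their sum has norm at most $S$. Hence one of them has norm at most $SJ^{-1/2}$. Fix this $l$. We use the intervals $I$ of level $l+1$ as the partition, and denote those of level $l$ by $Q$. Note that $|I|=|Q|/J\ge TJ^{-J}$.

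For each $x$ and $Q$, define
$$\Delta^2=\frac1J\sum_{I\subset Q}|v_I-v_Q|^2,\qquad \Sigma^2=\frac1{|Q|}\int_{Q^+}|\dot p|^2dt,\qquad \delta=\Delta+2J^{-1/2}\Sigma,$$
where $Q^+$ is the union of $Q$ and its left neighbor, if there is one. Then $|v_Q|\le\Sigma$. As functions of $(t,x)$, these quantities satisfy
$$|||v_Q|||\le S,\quad |||\Delta|||\le SJ^{-1/2},\quad |||\Sigma|||\le\sqrt2S,\quad |||\delta|||\le4SJ^{-1/2}.\tag{4}$$

Fix $x$ and $Q$, and let $\ell$ be the affine function that agrees with $p$ at the ends of $Q$. Let $t\in I=[t_0,t_1]\subset Q$. Summing over the subintervals of $Q$ to the left of $t_0$ gives $|p(t_0)-\ell(t_0)|\le|Q|\Delta$. Since $|\hat t-t_0|\le|I|$, the Cauchy-Schwarz inequality shows that each of
$$|p(\hat t)-p(t_0)|,\qquad |p(t_1)-p(t_0)|,\qquad |\ell(t)-\ell(t_0)|$$
is at most $|Q|J^{-1/2}\Sigma$. Thus $p(\hat t)$, $p(t_0)$ and $p(t_1)$ lie within distance $|Q|\delta$ of $\ell(t)$. From
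$$\zeta(t)=\int_0^1\big[a'(p(\hat t))-a'((1-\theta)p(t_0)+\theta p(t_1))\big]v_I\,d\theta$$
we obtain
$$|\zeta(t)|\le o(t)+2\Lambda|v_I-v_Q|,\qquad o(t):=\operatorname{osc}(x;\ell(t),|Q|\delta;v_Q)\le2\Lambda|v_Q| .$$

Let $\rho=J^{-1/4}$. If $\delta\le\rho|v_Q|$, then (A4) with $v=|Q|v_Q$ bounds the mean of $o^2$ over $Q$ by $4\Lambda^2|v_Q|^2\omega(\rho)$. Otherwise $o\le2\Lambda\delta/\rho$. In both cases,
$$\Big(\frac1{|Q|}\int_Q|\zeta|^2dt\Big)^{1/2}\le2\Lambda\big(\omega(\rho)^{1/2}|v_Q|+\delta/\rho+\Delta\big).$$
The lemma now follows from (4). ∎

Fix $J\ge2$ with $\varepsilon_J\le1/(96K^2)$, and put
$$n_0=J^J,\qquad T_0=\frac1{48K^2},\qquad \eta_*=\frac1{24K}.$$
A set of consecutive steps of total length $T$ is called a *fine window* if $T\le T_0$ and none of its steps is longer than $T/n_0$.

**Lemma 3.** *Assume (A1)–(A4). If the steps $i,\dots,j-1$ form a fine window of length $T$ and have $\eta_k\le\eta_*$, then*
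$$\|G(u_j)-(1-T)G(u_i)\|_*\le\tfrac12T\|G(u_i)\|_* .$$
*In particular, $\|G(u_j)\|_*\le(1-T/2)\|G(u_i)\|_*$.*

*Proof.* Let $g=G(u_i)$ and $\gamma=\|g\|_*$. By (3), throughout the window,
$$\|G(u_k)\|_*\le e^{2KT}\gamma\le2\gamma,\qquad \|G(u_k)-g\|_*\le4KT\gamma,\qquad \|s_k\|\le4\gamma/\alpha .$$
Let $u(t)$, $0\le t\le T$, be the polygonal path from $u_i$ that moves with velocity $s(t)=s_k$ for a time $\tau_k$, for each $k$ in turn. Let $\hat t$ be the starting time of the current step, and $L_t=L(u(\hat t))$. By (2),
$$\|L_ts(t)+g\|_*\le(2\eta_*+4KT)\gamma\le\frac{\gamma}{6K}.\tag{5}$$

Apply Lemma 2 with $p=Du$ and $S=4c_1\gamma/\alpha$. For each interval $I=[t_0,t_1]$ of the partition, let $\bar s_I$ be the mean of $s$ over $I$, and let
$$w_I=\frac{G(u(t_1))-G(u(t_0))}{|I|}.$$
For $t\in I$, the functional $L_t\bar s_I-w_I$ is $v\mapsto\int_\Omega\zeta(t)\cdot Dv\,dx$. The root mean square of its norm over $[0,T]$ is therefore at most $2\Lambda c_1S\varepsilon_J=8K\gamma\varepsilon_J\le\gamma/(12K)$. Together with (5), this gives
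$$L_t(\bar s_I-s(t))=(w_I+g)+r(t),\qquad t\in I,\tag{6}$$
where the root mean square of $\|r\|_*$ over $[0,T]$ is at most $\gamma/(4K)$.

Let $X_I$ and $Y_I$ be the root mean squares over $I$ of $\|\bar s_I-s\|$ and $\|r\|_*$. Test (6) with $\bar s_I-s(t)$ and average over $I$. The term $w_I+g$ does not depend on $t$, so it drops out. Coercivity gives $\alpha X_I\le Y_I$. Returning to (6), we find
$$\|w_I+g\|_*\le K\alpha X_I+Y_I\le2KY_I .$$
Finally, $G(u_j)-(1-T)g=\sum_I|I|(w_I+g)$. The norm of this sum is at most $2K\sum_I|I|Y_I\le T\gamma/2$. ∎

Fix $0<\sigma\le1/2$. The usual sufficient decrease test for a step of length $\tau$ is
$$\|G(u_k+\tau s_k)\|_*\le(1-\sigma\tau)\|G(u_k)\|_* .\tag{7}$$
Our main theorem says that steps below a mesh-independent length never need to be tested. Let
$$\tau_*=\frac{T_0}{n_0}\Big(\frac{\sigma}{12K}\Big)^{n_0+1}.$$
This number depends only on $K$, $\omega$ and $\sigma$.

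**Theorem 1.** *Assume (A1)–(A4) and $\eta_k\le\eta_*$ for all $k$. Suppose that each step of Algorithm 1 satisfies (7) or has $\tau_k\le\tau_*$. Then, for every $f$ and $u_0$, and with $t_k=\tau_0+\dots+\tau_{k-1}$,*
$$\|G(u_k)\|_*\le2e^{-\sigma t_k/2}\|G(u_0)\|_*,\qquad \|u_k-u^*\|\le2Ke^{-\sigma t_k/2}\|u_0-u^*\| .$$
*In particular, every constant damping parameter $\tau\le\tau_*$ gives global linear convergence at a rate independent of $h$, $H$ and $N$.*

*Proof.* Among the families of disjoint fine windows within the first $k$ steps, choose one that covers as many steps as possible. Call its windows, and the individual uncovered steps, *pieces*. A piece is *bad* if it is an uncovered step of length at most $\tau_*$. By Lemma 3 and (7), any other piece, of length $T$, multiplies the residual norm by at most $e^{-\sigma T}$. By (3), a bad piece of length $T$ multiplies it by at most $e^{2KT}$.

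For a block $U$ of consecutive pieces, let $|U|$ be its length and $b(U)$ the total length of its bad pieces. With $\theta=n_0/(n_0+1)$, we claim that
$$b(U)\le(n_0\tau_*)^{1-\theta}|U|^\theta\qquad\text{if }|U|\le T_0.\tag{8}$$
We use induction on the number of pieces. The claim is clear if $b(U)=0$ or $|U|\le n_0\tau_*$. Otherwise $U$ contains an uncovered step, so by maximality it is not a fine window. Hence it contains a step longer than $|U|/n_0>\tau_*$. The piece containing this step is not bad. Removing that piece leaves two blocks $U_1$ and $U_2$, possibly empty, with $b(U)=b(U_1)+b(U_2)$. By concavity,
$$|U_1|^\theta+|U_2|^\theta\le2^{1-\theta}(1-1/n_0)^\theta|U|^\theta\le(2/e)^{1-\theta}|U|^\theta .$$
This proves (8). By the choice of $\tau_*$, its right side is at most $\sigma T_0/(12K)$.

Now group the bad pieces according to the interval $[iT_0/2,(i+1)T_0/2)$ in which they start. There are at most $1+2t_k/T_0$ groups. Each lies in a block of length at most $T_0/2+\tau_*\le T_0$. The total length $b$ of the bad pieces is therefore at most $\sigma(T_0+2t_k)/(12K)$. The residual norm is multiplied by at most the exponential of
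$$-\sigma(t_k-b)+2Kb\le-\sigma t_k+3Kb\le-\sigma t_k/2+\sigma T_0/4 .$$
This gives the first estimate, and Lemma 1 gives the second. ∎

For constant damping, $\tau\le T_0/n_0$ already suffices, since any $n_0$ consecutive steps then form a fine window. Even this threshold is far too small to use in a computation. The next algorithm avoids using either threshold.

## 3. A Truncated Line Search

In this section, we select the parameters without reference to $K$ or $\omega$. The full Newton step is always tried first. As in other nonmonotone strategies [11], the residual is allowed to increase.

**Algorithm 2 (NKS with truncated backtracking).** Run Algorithm 1 in cycles. In the $j$th step of a cycle, $j=1,2,\dots$:

1. Compute $s_k$ with $\eta_k\le1/(2j)$.
2. Let $\tau_k$ be the first of $\tau=1,\frac12,\frac14,\dots$ that satisfies (7) or $\tau\le1/j$.
3. Begin a new cycle if $\|G(u_{k+1})\|_*$ is at most half the residual norm at the start of the current cycle.

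**Theorem 2.** *Assume (A1)–(A4). There are constants $C$ and $\lambda<1$, depending only on $K$, $\omega$ and $\sigma$, such that Algorithm 2 satisfies*
$$\|u_k-u^*\|\le C\lambda^k\|u_0-u^*\|$$
*for every $f$ and $u_0$. If $\eta_k=1/(2j)$, each step needs at most $C$ GMRES iterations and $C$ residual evaluations. If instead $\eta_k\to0$, then on each fixed mesh $\tau_k=1$ eventually and the convergence is superlinear.*

*Proof.* Choose an integer $j_*$ with $1/j_*\le\min(\tau_*,\eta_*)$. By (3), the first $j_*$ steps of a cycle multiply the residual norm by at most $e^{2Kj_*}$. The later steps of the cycle satisfy the hypotheses of Theorem 1, and the $i$th step has length greater than $1/(2i)$. After $j>j_*$ steps, the residual norm has therefore been multiplied by at most
$$2e^{2Kj_*}\exp\Big(-\frac\sigma4\sum_{i=j_*+1}^j\frac1i\Big).$$
This tends to zero as $j\to\infty$. Hence the number of steps in a cycle, and the growth of the residual within it, are bounded in terms of $K$, $\omega$ and $\sigma$. Each cycle halves the residual norm, so Lemma 1 gives the error estimate. The bound on $j$ also bounds the work per step.

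On a fixed mesh, $G$ is $C^1$, so $\|G(u_k+s_k)\|_*\le(\eta_k+o(1))\|G(u_k)\|_*$. This proves the last assertion. ∎

## 4. Definable Fluxes

We now verify (A4) for fluxes that are definable in an o-minimal structure on the real field [7]. These include all semialgebraic maps. They also include all maps built from algebraic operations, real powers, $\exp$, $\log$, $\arctan$ and finitely many case distinctions.

We use two standard facts [7, Section 4]. First, a definable family of nonempty sets has a definable selection. Second, for a definable family of maps $[0,1]\to\mathbb R^m$ there is a number $n_1$ with the following property. For each map, $[0,1]$ splits into at most $n_1$ intervals, in whose interiors every component is $C^1$ and monotone.

The proof below is a quantitative form of the chain rule along definable curves. Related qualitative ideas appear in the analysis of oscillations of subgradient methods [3] and of limits of definable gradients [14].

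**Theorem 3.** *Assume (A1) and (A2), and let $a(x,p)=\hat a(\kappa(x),p)$, where $\hat a$ is definable and $\kappa:\Omega\to\mathbb R^l$ is any measurable map. Then (A4) holds with $\omega(\rho)=C\rho$, where $C$ depends only on $\hat a$.*

*Proof.* Fix a component $i$, and put $r=\rho|v|$ and $F(t,y)=a_i(x,q+tv+y)$. Select points $y^+(t)$ and $y^-(t)$ that maximize and minimize $\partial_tF(t,\cdot)$ over $|y|\le r$. This can be done definably in $(t,\kappa,q,v,r)$, over the definable set of $\kappa$ for which $\hat a(\kappa,\cdot)$ is $C^1$. Hence $[0,1]$ splits into at most $n_1$ intervals, in whose interiors all components of $y^\pm$ are $C^1$ and monotone. The number $n_1$ depends only on $\hat a$. On each interval,
$$\partial_tF(t,y^+)-\partial_tF(t,y^-)=\frac d{dt}\big[F(t,y^+)-F(t,y^-)\big]-\nabla_yF(t,y^+)\cdot\dot y^++\nabla_yF(t,y^-)\cdot\dot y^- .$$
We have $|\nabla_yF|\le\Lambda$, so the bracket is at most $2\Lambda r$ in absolute value. By monotonicity, each curve $y^\pm$ has length at most $2mr$ on the interval. The integral of the left side over $[0,1]$ is thus at most $4(m+1)n_1\Lambda r$. The left side is the oscillation of the $i$th component of $a'v$ on the ball of radius $r$ about $q+tv$. Summing over $i$ gives (A4) with $\omega(\rho)=2m(m+1)n_1\rho$. ∎

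For example, Theorems 1 and 2 apply in two dimensions to
$$-\operatorname{div}\Big(\nabla u+\frac{\kappa(x)\,\nabla^\perp u}{\sqrt{1+|\nabla u|^2}}\Big)=f,\qquad \nabla^\perp=(-\partial_2,\partial_1),$$
for every measurable $\kappa$ with $|\kappa|\le1/2$.

## 5. Two Counterexamples

In this section, $\Omega=(0,1)^2$ carries the uniform mesh of size $h$, with diagonals in the direction $(1,1)$, and $T$ denotes a triangle. We take $f=0$ and $a_0=0$, and regard the flux as a map $a(\nabla u)$ from $\mathbb R^2$ to itself with $a(0)=0$. Thus $u^*=0$. All Newton equations are solved exactly.

**Theorem 4.** *There is a $C^\infty$ flux satisfying (A1)–(A3), with bounded derivatives of every positive order, that has the following property. For every rational $\tau\in(0,1]$ and every $h\le1/5$, Algorithm 1 with $\tau_k=\tau$ and $\eta_k=0$ has a nonconstant periodic orbit with $\|u_k-u^*\|_A\le C_\tau h$.*

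*Proof.* We work on the mesh of size one. Let $\phi_i$ be the nodal basis function at $z_i=(i,i)$, $1\le i\le4$. Let $W$ be their span and $P\subset[0,5]^2$ the union of their supports. The gradients $\nabla\phi_i$ are orthogonal in $L^2$ and have norm 2.

*Step 1: a closed loop.* Put
$$w(\theta)=\tfrac12\cos\theta\,\phi_1+\tfrac1{\sqrt8}\sin\theta\,(\phi_2+\phi_4),$$
so that $\|\nabla w\|_{L^2}=1$. On the two triangles containing both $z_1$ and $z_2$, the gradient $\nabla w$ equals $(-\frac12\cos\theta,\frac1{\sqrt8}\sin\theta)$ and $(\frac1{\sqrt8}\sin\theta,-\frac12\cos\theta)$. On every other triangle it moves back and forth on a segment.

Choose a vector field $b\in C_c^\infty(\mathbb R^2\setminus\{0\})$ equal to $(0,p_1^3)$ for $1/3\le|p|\le1/2$. Let $\gamma(\theta)=\int_Pb(\nabla w)\cdot\nabla\dot w\,dx$. The segments contribute nothing to the integral over a period, so
$$\int_0^{2\pi}\gamma\,d\theta=\frac{3\pi}8\cdot\frac1{2\sqrt8}\Big(\frac18-\frac14\Big)<0 .$$
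Let $\bar\gamma<0$ be the mean of $\gamma$, and let $\varrho$ be periodic with $\dot\varrho=\bar\gamma-\gamma$. For $\bar a(p)=p+\epsilon b(p)$ and $u=(1+\epsilon\varrho)w$, we have, uniformly in $\theta$,
$$\int_P\bar a(\nabla u)\cdot\nabla\dot u\,dx=\epsilon\bar\gamma+O(\epsilon^2).$$
Fix $\epsilon>0$ so small that this is negative and $\epsilon|b'|\le1/2$.

Let $\mathcal O$ be the open set of pairs $(u,s)\in W^2$ for which $\int_P\bar a(\nabla u)\cdot\nabla s\,dx<0$ and the values $s(z_i)$ are nonzero and distinct. Inscribe a polygon with short sides in the loop, and perturb its vertices. We obtain a closed oriented polygon such that $(u,s)\in\mathcal O$ whenever $s$ is a side vector and $u$ lies on that side. Let $\mathcal C\subset\mathcal O$ be a compact neighborhood of all the corresponding pairs $(u,ts)$, $1/2\le t\le1$.

*Step 2: making $s$ a Newton direction.* Let $Y$ be the space of piecewise constant vector fields on $P$ that are orthogonal to the gradients of all continuous piecewise linear functions on $P$. For $(u,s)\in\mathcal O$, consider the map $y\mapsto y\cdot\nabla s$ from $Y$ to the piecewise constant functions. Its range consists of functions of mean zero.

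If a piecewise constant $\kappa$ is orthogonal to the range, then $\kappa\nabla s$ is the gradient of a continuous piecewise linear function. Its tangential component is therefore continuous across edges. The tangential derivative of $s$ is nonzero on every edge ending at some $z_i$, and these edges connect all triangles of $P$. Hence $\kappa$ is constant, and the range contains all piecewise constants of mean zero.

Let $-\nu<0$ be the mean of $\bar a(\nabla u)\cdot\nabla s$ over $P$. Let $y\in Y$ be the solution of least norm of $y\cdot\nabla s=\bar a(\nabla u)\cdot\nabla s+\nu$. It depends continuously on $(u,s)$, since the rank is constant. The field $j=y-\bar a(\nabla u)$ satisfies $j\cdot\nabla s=\nu>0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $B_T$ be multiplication by the value of $j/\nabla s$ on $T$. This number has positive real part. The matrices $B_T$ are thus uniformly bounded and uniformly positive definite for $(u,s)\in\mathcal C$. For all continuous piecewise linear $v$,
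$$\sum_{T\subset P}\int_T\big(B_T\nabla s+\bar a(\nabla u)\big)\cdot\nabla v\,dx=0 .\tag{9}$$

*Step 3: the flux.* Enumerate the rationals in $(0,1]$, and let $\tau$ be the $n$th. Divide each side of the polygon into $\lceil1/\tau\rceil$ equal parts. This gives a periodic sequence $u_k$ such that, with $s_k=(u_{k+1}-u_k)/\tau$, the pairs $(u_k,s_k)$ lie in the interior of $\mathcal C$. The linear maps $u\mapsto\nabla u|_T$ on $W$, $T\subset P$, are nonzero and distinct. After a small perturbation of the $u_k$, the vectors $q_{k,T}=\nabla u_k|_T$ within one period are therefore nonzero and distinct. Let $B_{k,T}$ be the matrices from Step 2. We suppress the dependence of $q_{k,T}$ and $B_{k,T}$ on $n$.

Take a smooth logarithmic cutoff $0\le\chi\le1$, supported in the unit disk and equal to 1 near 0, with $|p||\nabla\chi(p)|\le\delta$. Define
$$a(p)=p+\sum_n\Big[\epsilon r_nb(p/r_n)+\sum_{k,T}\chi(p-r_nq_{k,T})\big(B_{k,T}-\bar a'(q_{k,T})\big)(p-r_nq_{k,T})\Big].$$
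Choose $r_n\ge1/\delta$ to increase so fast that the brackets are supported in disjoint annuli tending to infinity, and the unit disks about the points $r_nq_{k,T}$ are disjoint. On such a disk,
$$a'=(1-\chi)\,\bar a'(q_{k,T})+\chi B_{k,T}+O(\delta),$$
uniformly in $n$. Outside the disks, $a'$ is within $1/2$ of the identity. For small $\delta$, the flux satisfies (A1)–(A3), and its derivatives of each positive order are bounded.

At $p=r_nq_{k,T}$ we have $a=r_n\bar a(q_{k,T})$ and $a'=B_{k,T}$. By (9), the Newton direction at $hr_nu_k(x/h)\in V_h$ is $hr_ns_k(x/h)$. These functions form the required orbit. ∎

For the second example, let $a(p)=(\beta(p_1),\beta(p_2))$ with $\beta$ odd. Let $\psi$ be $h$ times a nodal basis function. Its partial derivatives take only the values $0$ and $\pm1$, and $\|\psi\|_A=2h$. Hence
$$G(y\psi)=\beta(y)A\psi,\qquad L(y\psi)\psi=\beta'(y)A\psi,\qquad y\in\mathbb R.\tag{10}$$
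The Lipschitz constant of $L$ in the energy norm is thus at least $|\beta'(y)-\beta'(0)|/(2|y|h)$. It is unbounded as $h\to0$ unless $\beta$ is linear, as claimed in the introduction. Also, on the multiples of $\psi$, Newton's method and the test (7) reduce to their scalar versions for $\beta(y)=0$, in any norm.

**Theorem 5.** *For each $0<\sigma\le1/2$ there are a smooth flux satisfying (A1)–(A4) and a constant $c>0$ with the following property. Let $\eta_k=0$, and let $\tau_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (7). Then for every small $h$ there is a $u_0$ with $0<\|u_0-u^*\|_A\le1$ such that*
$$\|u_k-u^*\|_A\ge\tfrac12\|u_0-u^*\|_A\qquad\text{for all }k\le ch^{-1/4}.$$

*Proof.* Let $2^{\nu(i)}$ be the largest power of 2 dividing $i$, and put $S_k=\sum_{i=1}^k4^{\nu(i)}$. A sum of consecutive terms has a unique largest term $4^\nu$. The terms on either side of it add up to at most $\sum_{j<\nu}2^{\nu-1-j}4^j<4^\nu/2$. Thus
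$$4^\nu<S_l-S_k<2\cdot4^\nu\qquad\text{if }l\ge k+2,\tag{11}$$
and such a difference is never a power of 2.

*The flux.* For $n\ge1$ and $0\le k\le2^n$, set
$$e_n=16^{-n-2},\qquad r_n=\frac{10}{\sigma e_n},\qquad y_{n,k}=r_n\prod_{i=1}^k\big(1-\sigma e_n4^{\nu(i)}\big).$$
For numbers $x_i\in[0,1]$ with sum $X$, we have $|\prod(1-x_i)-1+X|\le X^2/2$. Since $S_k<2\cdot4^n$, this gives $|y_{n,k}-(r_n-10S_k)|\le1$. The $n$th cluster of points $y_{n,k}$ lies in $[r_n/2,r_n]$, and all the points are at least 8 apart.

Take a smooth $\chi$ supported in $[-3,3]$, with $\chi(0)=1$, $\chi'(0)=1-1/\sigma$ and $\chi'\le1/2$. Let $\beta$ be smooth and odd, with $\beta'\ge1$ on $[-1,1]$ and
$$\beta(y)=y+1-\sum_{n,k}\chi(y-y_{n,k})\qquad\text{for }y\ge1 .$$
Then (A1)–(A3) hold, $\beta(y_{n,k})=y_{n,k}$ and $\beta'(y_{n,k})=1/\sigma$.

*The iteration.* From $y_{n,k}$ with $k<2^n$, the trial point is $y=(1-\sigma\tau)y_{n,k}\in[r_n/4,r_n]$. The test (7) reads $\beta(y)\le y$. It holds for $\tau=e_n4^{\nu(k+1)}$, which gives $y=y_{n,k+1}$.

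Consider a longer trial step $\tau=2^ie_n$ with $2^i\le2\cdot4^n$. The product estimate places $y$ within 1 of $r_n-10(S_k+2^i)$. By (11), $S_k+2^i$ is none of the $S_l$, so $y$ is at least 8 away from the cluster. For $2^i=2\cdot4^n$, the point $y$ lies below the whole cluster, and longer trial steps give still smaller $y$. In all these cases $\beta(y)=y+1$, and the step is rejected.

Starting from $u_0=r_n\psi$, the iterates are therefore $y_{n,k}\psi$ for $k\le2^n$. The largest $n$ with $2hr_n\le1$ satisfies $2^n\ge ch^{-1/4}$.

*Verification of (A4).* Let $E=\{0\}\cup\{\pm y_{n,k}\}$. Among any consecutive points of $E$, the largest gap is at least $1/8$ of the span. Within one cluster, this follows from (11). Otherwise, let $n$ index the outermost cluster involved. The gap on its inner side is at least $r_n/4$, and the span is at most $2r_n$.

Every interval $I$ thus contains an open interval of length $|I|/16$ that misses $E$. By repeated subdivision, $E\cap I$ is covered by $63^j$ intervals of length $64^{-j}|I|$. The fraction of $I$ within distance $\epsilon|I|$ of $E$ therefore tends to zero with $\epsilon$, uniformly in $I$.

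The function $\beta'$ is bounded and Lipschitz, and it equals 1 at distance more than 3 from $E$. The contribution of component $i$ to the integrand of (A4) is at most $|v_i|$ times the oscillation of $\beta'$ within distance $\rho|v|$ of $q_i+tv_i$. If $|v_i|\le\rho^{1/3}|v|$ or $|v|\le\rho^{-2/3}$, this is at most $C\rho^{1/3}|v|$. Otherwise it is at most $C|v|$, and it vanishes unless $q_i+tv_i$ is within $3+\rho|v|\le4\rho^{1/3}|v_i|$ of $E$. The measure of the set of such $t\in[0,1]$ tends to zero with $\rho$, uniformly in $q$ and $v$. This proves (A4). ∎

By Theorem 2, Algorithm 2 halves the error for the same problem in a bounded number of steps. The flux in Theorem 5 is tuned to $\sigma$ and is not definable. We do not know whether truncation is also needed for definable fluxes.
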